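# Testing for the Size of the Minimum Spanning Set: Exact Boundaries with Many Assets

Claude

*Autonomous unpublished manuscript*

**Abstract.** This paper determines how well $T$ observations on $d$ assets can reveal the number of assets needed to span the mean-variance frontier. Returns are normal, $d$ may far exceed $T$, the covariance matrix is only required to be non-singular, and no asset is assumed to have a detectable individual contribution. Let $\delta_k$ be the smallest spanning loss of a basket of $k$ assets, and let $\ell=2\log(d/k)/T$. When the minimum spanning set has at most $s=d^{o(1)}$ members, the exact first-order boundary for testing $\delta_k\le a\ell$ against $\delta_k\ge b\ell$ is $b=(\sqrt a+\sqrt k)^2+s$. In particular, the hypothesis that $k$ assets span has detection boundary $2(k+s)\log d/T$. We also construct a rule that selects $k$ assets with loss at most $(\sqrt{\delta_k}+\sqrt{k\ell})^2+k\ell$ to first order, and prove that no rule guarantees less. When $k$ assets span, choosing the best in-sample basket can lose twice this amount.

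**Keywords:** Detection boundary, Mean-variance spanning, Model selection, Sparsity testing.

**JEL Codes:** C12, C52, G11.

## 1 Introduction

Spanning tests take a basket of assets as given and ask whether other assets improve on its mean-variance frontier (Huberman and Kandel, 1987; Gibbons, Ross and Shanken, 1989; Kan and Zhou, 2012). Liao, Wang and Zhou (2025) let the data choose the basket. They show that there is a unique *minimum spanning set* (MSS), and they recover it when the number of assets $d$ is fixed and each member is detectable in a regression on all the other assets. They leave open the case in which $d$ exceeds the sample size $T$.

In a large market, an important asset can have close substitutes, which makes its individual contribution undetectable. Two questions remain meaningful in that situation. Do $k$ assets suffice to span the frontier, exactly or within a tolerance? If so, how nearly can we span it with $k$ assets chosen from the data? The first question lies behind the debate on sparse factor models (Kozak, Nagel and Santosh, 2020). The second is the investor's reason for seeking the MSS.

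We give exact asymptotic minimax answers to both. The loss of a basket is the population value, per observation, of the Wald spanning statistic. Write $\delta_k$ for the smallest loss among baskets of at most $k$ assets, and put $\ell\equiv2\log(d/k)/T$. Suppose that the MSS has at most $s$ members, where $k<s=d^{o(1)}$. Theorem 1 shows that the boundary for testing $\delta_k\le a\ell$ against $\delta_k\ge b\ell$ is
$$b^*\equiv(\sqrt a+\sqrt k)^2+s. \tag{1.1}$$
Above it, the error probabilities of our test vanish uniformly over means and covariance matrices. Below it, no test does better than guessing.

Theorem 2 treats selection and needs no bound on the size of the MSS. The smallest loss that a data-chosen basket of $k$ assets can guarantee is
$$(\sqrt{\delta_k}+\sqrt{k\ell})^2+k\ell. \tag{1.2}$$
Under exact spanning this equals $2k\ell$. The basket with the best in-sample spanning statistic can lose $4k\ell$, so that rule needs at least twice as many observations for the same guarantee.

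There are two difficulties in attaining these bounds. The first is that averaging across baskets, the usual way to obtain sharp risk bounds, produces a portfolio with too many assets. We instead draw baskets from sequential weights that reward fit and penalize distance from their own average. The second is that confidence balls for the two hypotheses can overlap at the boundary (1.1). We show that the convex hulls of the two confidence sets are nevertheless separated, so that one comparison on a small validation sample decides between them.

The closest work on testing is Carpentier and Verzelen (2021), who study sparsity tests in regression. For well-conditioned designs and small $s$, their squared separation is of order $(s-k)\log d/T$. Without the conditioning assumption the order changes: for $s=k+1$, our boundary is larger by a factor of order $k$. Exact constants for the null of no signal, with nearly orthogonal designs, are due to Ingster, Tsybakov and Verzelen (2010) and Arias-Castro, Candès and Plan (2011). Our lower bounds use hidden spikes of the kind found in that literature. Work on support recovery imposes a minimum signal on each variable; see Misra, Vuffray and Lokhov (2020) and Gao, Tai and Aragam (2023). Uematsu and Tanaka (2026) apply the support recovery approach to portfolios.

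For selection, oracle inequalities with the order of (1.2) are classical (Birgé and Massart, 2001), and selecting is known to be costlier than averaging (Juditsky, Rigollet and Tsybakov, 2008). Our procedure borrows the progressive mixture of Yang (2000) and Catoni (2004), the multiplicative update of Cesa-Bianchi, Mansour and Stoltz (2007), and the principle of testing between convex hulls (Le Cam, 1973). Wintenberger (2017) also penalizes deviations from the current aggregate. To our knowledge, the boundaries (1.1) and (1.2), the penalty that attains them, and the separation argument are new.

Section 2 contains the procedure and the main results. Section 3 describes the markets behind the lower bounds, and Section 4 concludes. All proofs are in the Appendix.

*Notation.* A basket is a nonempty subset of $\mathcal M_d\equiv\{1,\dots,d\}$. We write $e_j$ for a coordinate vector, $\mathbf 1$ for a vector of ones, $\mathbf 1_I$ for the indicator vector of $I$, and $\operatorname{conv}$ for the convex hull. The symbol $|\cdot|$ denotes cardinality or Euclidean length, and wpa1 means with probability approaching one. Tests and selection rules may be randomized.

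## 2 Main Theory

Subsection 2.1 expresses the failure to span as a squared distance. Subsection 2.2 gives the procedure and its optimality. Subsection 2.3 turns to confidence intervals, factor models and non-normal returns.

### 2.1 Identification Condition

Let the return vector $R$ have mean $\mu$ and non-singular covariance matrix $\Sigma$. By Lemma 1 of Liao, Wang and Zhou (2025) and its proof, a basket spans if and only if it contains
$$\mathrm{MSS}=\operatorname{supp}(\Sigma^{-1}\mu)\cup\operatorname{supp}(\Sigma^{-1}\mathbf 1).$$

For a basket $S$, consider the affine space of bivariate payoffs
$$\mathcal A_S\equiv\left\{(1-u^\top R,\ w^\top R)^\top:\ u,w\text{ supported on }S,\ \mathbf 1^\top u=0,\ \mathbf 1^\top w=1\right\}.$$
Let $y_S\in\mathcal A_S$ minimize the second moment of each component. Its two portfolios generate the frontier of $S$, as in Hansen and Richard (1987). Set $\Psi_S\equiv\mathrm E[y_Sy_S^\top]$, and omit the subscript when $S=\mathcal M_d$. For bivariate payoffs define $\langle f,g\rangle\equiv\mathrm E[f^\top\Psi^{-1}g]$, with norm $\|\cdot\|$.

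**Definition 1.** The *spanning loss* of $S$ is $L(S)\equiv\operatorname{tr}(\Psi^{-1}\Psi_S)-2$. The smallest loss attainable with $k$ assets is $\delta_k\equiv\min_{|S|\le k}L(S)$.

Solving the two minimizations gives
$$\Psi_S^{-1}=\begin{pmatrix}1+\mu_S^\top\Sigma_S^{-1}\mu_S&-\mu_S^\top\Sigma_S^{-1}\mathbf 1\\-\mu_S^\top\Sigma_S^{-1}\mathbf 1&\mathbf 1^\top\Sigma_S^{-1}\mathbf 1\end{pmatrix},$$
where $\mu_S$ and $\Sigma_S$ are the moments of the assets in $S$. Thus $TL(S)$ is the population counterpart of the Wald statistic in Kan and Zhou (2012). The loss also has a welfare meaning. Since $\Psi_S\preceq(1+L(S))\Psi$, an investor who minimizes $\mathrm E(w^\top R-c)^2$ sees that objective rise by at most the fraction $L(S)$ when confined to $S$, whatever the target $c$.

**Lemma 1.** *Let $z$ be a difference of two elements of $\mathcal A$.*

*(i) $\mathrm E[zy^\top]=0$, and $\|f-y\|^2=L(S)+\|f-y_S\|^2$ for every $f\in\mathcal A_S$.*

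*(ii) $L(S)=0$ if and only if $\mathrm{MSS}\subseteq S$. Hence $\delta_k=0$ if and only if $|\mathrm{MSS}|\le k$.*

*(iii) If $R$ is normal, then $\mathrm E[(z^\top\Psi^{-1}y)^2]\le\|z\|^2$.*

By parts (i) and (ii), the size of the MSS is identified by the distance from $y$ to a union of affine spaces. By part (iii), the same distance controls the sampling noise. For this reason no eigenvalue of $\Sigma$ enters our results.

### 2.2 Estimation and Inference of Small Spanning Baskets

The selection problem is to choose a basket $\hat S$ with $|\hat S|\le k$ and small $L(\hat S)$. The testing problem maintains $|\mathrm{MSS}|\le s$ and compares
$$H_0:\ \delta_k\le a\ell\qquad\text{with}\qquad H_1:\ \delta_k\ge b\ell. \tag{2.1}$$
For $a=0$, the null says that $|\mathrm{MSS}|\le k$.

Put $m=k$ for selection and $m=s$ for testing, and let $r\equiv m\ell$. The procedure has one tuning constant $\gamma$, where $1/\gamma\ge10$ is an integer. The first $\lfloor\gamma T\rfloor$ observations form the pilot block, the last $\lfloor\gamma T\rfloor$ form the validation block, and the remaining $n$ form the main block. Let $\mathcal G\equiv\{\gamma,2\gamma,\dots,1-\gamma\}$.

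**Algorithm: A Sequential Selection and Testing Procedure**

**Step 1.** Let $\hat{\mathrm E}$ denote the pilot average. Choose $\tilde f$ to minimize $\det\hat{\mathrm E}[ff^\top]$ over $f\in\bigcup_{|S|\le m}\mathcal A_S$. Set $\hat\Psi\equiv\hat{\mathrm E}[\tilde f\tilde f^\top]$ and $\|f\|_0^2\equiv\hat{\mathrm E}[f^\top\hat\Psi^{-1}f]$. Let $\hat V(f)$ be the average of $f^\top\hat\Psi^{-1}f$ over the validation block.

**Step 2.** For each $|S|\le m$, take a maximal $\gamma\sqrt r$-separated subset, in $\|\cdot\|_0$, of
$$\{f\in\mathcal A_S:\ \|f-\tilde f\|_0\le\sqrt r/\gamma\}.$$
Call it the net of $S$. Let $\mathcal N_j$ be the union of the nets with $|S|\le j$.

**Step 3.** A *run* on a set $\mathcal N$ with parameters $(\eta,\kappa)$ starts from uniform weights $\pi_1$. For the observations $R_t$, $t=1,\dots,n$, of the main block, it computes $g_t\equiv\sum_c\pi_t(c)c$ and
$$\xi_t(c)\equiv\operatorname{clip}\left[-\eta\,\big(c(R_t)-g_t(R_t)\big)^\top\hat\Psi^{-1}g_t(R_t)-\kappa\|c-g_t\|_0^2\right],$$
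$$\pi_{t+1}(c)\equiv\pi_t(c)\Big(1+\xi_t(c)-\sum_{c'}\pi_t(c')\xi_t(c')\Big).$$
Here clip truncates to $[-1/4,1/4]$. For each $\eta\in\mathcal G$, make a run on $\mathcal N_k$ with
$$\kappa=\frac{\eta}{2(1+\eta)}, \tag{2.2}$$
and let $\bar\pi^\eta\equiv n^{-1}\sum_{t\le n}\pi_t$.

**Step 4 (selection).** Draw $\lceil\sqrt{Tr}\,\rceil$ payoffs independently from each $\bar\pi^\eta$. Let $\hat S$ be the basket of the drawn payoff with the smallest $\hat V$.

**Step 5 (testing).** Reject $H_0$ if $\mathcal N_k$ is empty. Otherwise make a run on $\mathcal N_s$ with $(\eta,\kappa)=(1,0)$, and let $\bar g\equiv n^{-1}\sum_{t\le n}g_t$. Let $\eta_a$ minimize $a/(1-\eta)+k/\eta$ over $\mathcal G$. Define
$$D(f)\equiv\min_{c\in\mathcal N_k}\|f-c\|_0,\qquad Q(f)\equiv\sum_c\bar\pi^{\eta_a}(c)\|f-c\|_0^2 .$$
With $B\equiv(\sqrt a+\sqrt k)^2$ and $\omega\equiv s\sqrt\gamma$, form
$$\begin{aligned}
\mathcal K_0&\equiv\{f\in\mathcal N_s:\ D(f)^2\le(a+\omega)\ell,\ \ Q(f)\le(B+k+\omega)\ell\},\\
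\mathcal K_1&\equiv\{f\in\mathcal N_s:\ D(f)^2\ge(b-\omega)\ell,\ \ \|f-\bar g\|_0^2\le(s+\omega)\ell\}.
\end{aligned}$$

**Step 6 (testing).** Reject if $\mathcal K_0$ is empty, and accept if only $\mathcal K_1$ is empty. Otherwise take $p_0\in\operatorname{conv}\mathcal K_0$ and $p_1\in\operatorname{conv}\mathcal K_1$ minimizing $\|p_0-p_1\|_0$. Reject if and only if $\hat V(p_1)<\hat V(p_0)$.

If a step is undefined, the output is arbitrary. The proofs show that this has vanishing probability.

Assumptions 1 and 2 in the Appendix require independent normal returns, $d/k\to\infty$, and $m\ell\to0$. A *market* is a pair $(\mu,\Sigma)$ with $\Sigma$ non-singular. Throughout, $A\ge1$ and $\varepsilon\in(0,1)$ are arbitrary constants, and "small $\gamma$" means a fixed $\gamma$ below a threshold that depends only on them.

**Theorem 1.** *Suppose that Assumptions 1 and 2 hold with $m=s>k$. Let $0\le a\le As$, and define $b^*$ by (1.1). Consider (2.1) among all markets with $|\mathrm{MSS}|\le s$.*

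*(i) If $b=(1+\varepsilon)b^*$ and $\gamma$ is small, both error probabilities of the test tend to zero uniformly.*

*(ii) If $b=(1-\varepsilon)b^*$ and $\log s=o(\log d)$, every test satisfies*
$$\liminf_{T\to\infty}\Big\{\sup_{H_0}\mathrm P(\text{reject})+\sup_{H_1}\mathrm P(\text{accept})\Big\}\ge1 .$$

At $a=0$ the boundary is $(k+s)\ell$. It depends on the sum of the two basket sizes, whereas the rate for well-conditioned regressions depends on their difference. Telling $k$ assets from $k+1$ can therefore be as hard as detecting $2k+1$ hidden signals.

**Theorem 2.** *Suppose that Assumptions 1 and 2 hold with $m=k$.*

*(i) For small $\gamma$, uniformly over all markets with $\delta_k\le Ak\ell$,*
$$\mathrm P\Big(L(\hat S)\le(1+\varepsilon)\big[(\sqrt{\delta_k}+\sqrt{k\ell})^2+k\ell\big]\Big)\to1 .$$

*(ii) Let $0\le a\le Ak$. For every rule $\check S$ with $|\check S|\le k$, there are markets with $\delta_k\le a\ell$ in which, wpa1,*
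$$L(\check S)\ge(1-\varepsilon)\big[(\sqrt a+\sqrt k)^2+k\big]\ell .$$

*(iii) Let $\hat S_{\rm best}$ minimize the determinant of the full-sample version of $\Psi_S$ over $|S|\le k$. There are markets with $|\mathrm{MSS}|=k$ in which $L(\hat S_{\rm best})\ge(4-\varepsilon)k\ell$ wpa1.*

Parts (i) and (ii) show that one rule, which does not know $\delta_k$, attains the whole curve (1.2). The basket in part (iii) has the smallest Huberman–Kandel likelihood ratio statistic whenever that statistic exists.

### 2.3 Other Applications

First, Theorem 1 yields confidence intervals for the cost of holding few assets. Fix $s$, and run the test for each $k<s$ and each $a$ in a fine finite grid of $[0,As]$ that includes the endpoints. Let $\hat a_k$ be the largest rejected value, or zero if none is rejected. Uniformly over markets with $|\mathrm{MSS}|\le s$, wpa1 and for all $k$ at once,
$$\hat a_k\ell\le\delta_k\le(1+2\varepsilon)\big[(\sqrt{\hat a_k}+\sqrt k)^2+s\big]\ell .$$
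The upper limit is read as infinite when $\hat a_k=As$. The lower limit holds because no true null is rejected, and the upper limit holds because the next grid point is accepted. These intervals bracket the number of assets needed to meet any given tolerance.

Second, factors are usually excess returns, whose weights need not sum to one. Factor models are then compared through the maximal squared Sharpe ratio $\mathrm{SR}_S^2$ (Fama and French, 2018). For this problem, use the scalar payoffs $\mathcal A_S=\{1-u^\top R:\ u\text{ supported on }S\}$. The MSS becomes $\operatorname{supp}(\Sigma^{-1}\mu)$, and the loss becomes the Gibbons–Ross–Shanken quantity
$$L(S)=\frac{\Psi_S}{\Psi}-1=\frac{\mathrm{SR}^2-\mathrm{SR}_S^2}{1+\mathrm{SR}_S^2}. \tag{2.3}$$

**Corollary 1.** *Theorem 1 and Theorem 2(i)–(ii) hold for the loss (2.3), with the same boundaries.*

Finally, the upper bounds use normality only twice. They need the sub-Gaussian norm of every affine function of $R$ to be at most a constant times its $L^2$ norm, and they need Lemma 1(iii). Suppose that i.i.d. returns have the first property and satisfy Lemma 1(iii) with right side $\sigma^2\|z\|^2$, for a known constant $\sigma$. If $\hat\Psi$ is replaced by $\sigma^2\hat\Psi$, part (i) of each theorem holds for $L/\sigma^2$. The threshold on $\gamma$ then also depends on these two constants.

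## 3 The Least Favorable Markets

This section constructs the markets used in the lower bounds. They have $\mu=0$, so $L(S)$ is the relative increase in the global minimum variance when only $S$ is held.

### 3.1 The Setting

Take linearly independent loading vectors $\beta_1,\dots,\beta_d$ and weights $w^\circ$ that sum to one. Suppose that $\beta^\circ\equiv\sum_jw_j^\circ\beta_j$ has length at most $1/2$. Let $\lambda\in[1,2]$ solve $\lambda=1+\lambda^2|\beta^\circ|^2$, and set $\theta\equiv\lambda\beta^\circ$. With $F\sim N(0,1)$ and $Z\sim N(0,I)$ independent, define
$$G\equiv\theta F+Z,\qquad R_j\equiv F-\beta_j^\top G. \tag{3.1}$$
The covariance matrix of $R$ is non-singular. A portfolio with loading $\beta$ has variance
$$(1-\beta^\top\theta)^2+|\beta|^2=\lambda^{-1}+(\beta-\beta^\circ)^\top(I+\theta\theta^\top)(\beta-\beta^\circ).$$
Hence $\mathrm{MSS}=\operatorname{supp}(w^\circ)$. If $\operatorname{dist}(S)$ is the distance from $\beta^\circ$ to the affine hull of $\{\beta_j:j\in S\}$, then
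$$\operatorname{dist}(S)^2\le L(S)\le\lambda^2\operatorname{dist}(S)^2 . \tag{3.2}$$

Fix $\nu\in(0,1/3)$, and put
$$h^2\equiv(1-2\nu)\ell,\qquad\rho\equiv1+\sqrt{a/k},\qquad q\equiv\lfloor d/(4s)\rfloor .$$
The loadings have three blocks, $\beta_j=(hx_j,\ Kv_j,\ \tau e_j)$, where $K$ is large and $\tau>0$ is small. The last block ensures linear independence. The coordinates of the first block form disjoint sections $J_1,\dots,J_k,J_1',\dots,J_s'$, each of size $q$.

For the second block, take the vectors $e_i-\mathbf 1/s\in\mathbb R^s$, $i\le s$. A linear combination of them vanishes only when its coefficients are all equal. Let $u_i$ and $u_i'$ be copies of these vectors in two orthogonal spaces. The assets are as follows.

| Group | One asset for each | $x_j$ | $v_j$ |
|---|---|---|---|
| 1 | $c\in J_i$, $i\le k$ | $k\rho\,e_c$ | $0$ |
| 2 | $c\in J_i$, $i\le k$ | $s\,e_c$ | $u_i$ |
| 2 | $i$ with $k<i\le s$ | $0$ | $u_i$ |
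| 3 | $c\in J_i'$, $i\le s$ | $s\,e_c$ | $u_i'$ |

This uses at most $d$ assets. Each remaining asset has $x_j=0$ and a unit vector $v_j$ orthogonal to all the others. Groups 2 and 3 each consist of $s$ classes, indexed by $i$.

A *null market* marks one coordinate in each $J_i$. If $a=0$, then $w^\circ$ weights equally the $k$ assets of group 1 at the marks. If $a>0$, it weights equally the $k$ assets of group 2 at the marks and the $s-k$ assets of group 2 with $x_j=0$. An *alternative market* marks one coordinate in each $J_i'$ and weights equally the $s$ assets of group 3 at the marks. In every case $\beta^\circ=(h\mathbf 1_I,0,\tau w^\circ)$, where $I$ is the set of marks.

### 3.2 Spanning Losses

**Lemma 2.** *Suppose that $s\ell\to0$ and $q\ge1$. For large $T$, and then for all large $K$ and small $\tau$:*

*(i) every null market has $\delta_k\le a\ell$;*

*(ii) every alternative market has $\delta_k\ge(1-3\nu)b^*\ell$;*

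*(iii) in a null market, a basket $S$ with $|S|\le k$ whose vectors $x_j$ load on exactly $N$ marks has*
$$L(S)\ge(1-3\nu)\big[(k\rho-N)^2/k+k-N\big]\ell .$$

In an alternative market, a portfolio invested in group 3 must hold all $s$ classes to hedge their large common risks. A basket of $k$ assets is therefore pushed into group 1. It bears undiversified risk $k\rho^2h^2$ and forgoes a hedge worth $sh^2$. These are the two terms of (1.1). The marks are just too weak to be detected, so the data cannot tell this market from a null market.

## 4 Conclusion

We have found the exact boundary for testing whether $k$ assets span the frontier within a tolerance, and the exact price of choosing those assets from the data. Both results allow far more assets than observations and any non-singular covariance matrix. Choosing the best in-sample basket does not attain the optimum.

The results are asymptotic and concern the least favorable covariance matrix, so a particular market may be easier. The procedure enumerates baskets, and we have not studied its finite-sample performance. The testing boundary is proved exact only for $s=d^{o(1)}$, while the selection boundary is exact whenever $k=o(d)$ and $k\ell\to0$. The testing constant for polynomially large $s$ and the extension to serially dependent returns remain open.

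# Appendix

## A.1 Proofs of the Main Results

**Assumption 1.** The $T$ return vectors are independent draws from $N(\mu,\Sigma)$. Both $\mu$ and $\Sigma$ are unknown, and $\Sigma$ is non-singular.

**Assumption 2.** The integers $1\le k\le m\le d$ may depend on $T$. As $T\to\infty$, $d/k\to\infty$ and $r=m\ell\to0$.

Assumption 2 implies $Tr\to\infty$. The market and the tolerance $a$ may also vary with $T$. Below, $C$ denotes constants that depend at most on $A$. The terms $O(\cdot)$ and $o(\cdot)$ may depend on $\gamma$ as well, and they are uniform over the markets considered. Lemmas A1–A4 are stated and proved in Section A.2.

We use the following bound on the grid. For $x\ge0$ and $x'>0$,
$$\min_{\eta\in\mathcal G}\Big\{\frac x{1-\eta}+\frac{x'}\eta\Big\}\le\frac{(\sqrt x+\sqrt{x'})^2}{1-2\gamma}. \tag{A.1}$$
Indeed, let $\eta^*=\sqrt{x'}/(\sqrt x+\sqrt{x'})$. Some $\eta\in\mathcal G$ lies in the open interval of length $2\gamma$ that starts at $(1-2\gamma)\eta^*$. It satisfies $\eta\ge(1-2\gamma)\eta^*$ and $1-\eta\ge(1-2\gamma)(1-\eta^*)$, which gives (A.1).

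**Proof of Lemma 1.** The components of $z$ are zero-cost returns, so the first-order conditions for $y$ give $\mathrm E[zy^\top]=0$. Likewise $\mathrm E[(f-y_S)y_S^\top]=0$ for $f\in\mathcal A_S$. Hence $\mathrm E[(f-y_S)(y_S-y)^\top]=0$ and $\Psi_S=\Psi+\mathrm E[(y_S-y)(y_S-y)^\top]$. This proves (i).

By (i), $L(S)=0$ if and only if both weight vectors of $y$ are supported on $S$. The first-order conditions show that these vectors span $(\Sigma+\mu\mu^\top)^{-1}\operatorname{span}\{\mu,\mathbf 1\}$. By the Sherman–Morrison formula, this space equals $\Sigma^{-1}\operatorname{span}\{\mu,\mathbf 1\}$. This proves (ii).

For jointly normal variables with arbitrary means, $\mathrm E[X_1X_2X_3X_4]$ is the sum over the three pairings of products of raw second moments, minus $2\prod_i\mathrm EX_i$. Apply this to the components of $\Psi^{-1/2}z$ and $\Psi^{-1/2}y$. Since $\mathrm E[zy^\top]=0$,
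$$\mathrm E[(z^\top\Psi^{-1}y)^2]=\|z\|^2-2\big(\mathrm E[z]^\top\Psi^{-1}\mathrm E[y]\big)^2,$$
which proves (iii). *Q.E.D.*

**Proof of Lemma 2.** For $a=0$, a null market has $|\mathrm{MSS}|=k$. For $a>0$, equal weights on the group 1 assets at the marks give
$$\operatorname{dist}^2\le h^2k(\rho-1)^2+2\tau^2=(1-2\nu)a\ell+2\tau^2 .$$
Since $\lambda\to1$, part (i) follows from (3.2).

For the other parts, let $|S|\le k$. Dropping the third block shows that $\operatorname{dist}(S)^2$ is at least the minimum, over portfolios $w$ on $S$, of
$$h^2\Big|\sum_jw_jx_j-\mathbf 1_I\Big|^2+K^2\Big|\sum_jw_jv_j\Big|^2 .$$
The attainable pairs $(\sum_jw_jx_j,\sum_jw_jv_j)$ form a closed affine space. As $K\to\infty$, the minimum therefore converges to the minimum of the first term subject to $\sum_jw_jv_j=0$, or to infinity if that constraint is infeasible. There are finitely many baskets and markets, so it suffices to bound the constrained minimum.

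Because $k<s$, the basket misses a class of group 2 and a class of group 3. The constraint then forces zero total weight in every class of those groups, and zero weight on each asset outside the three groups. The weights in group 1 thus sum to one. Writing $x=\sum_jw_jx_j$, the coordinates of $x$ in $J\equiv\bigcup_iJ_i$ sum to $k\rho$.

Suppose that the market is an alternative one, and that $S$ has $k'\ge1$ assets in groups 1 and 2. Then $x$ has at most $k'$ nonzero coordinates in $J$ and at most $k-k'$ outside $J$. By the Cauchy–Schwarz inequality and $\rho\ge1$,
$$|x-\mathbf 1_I|^2\ge\frac{k^2\rho^2}{k'}+s-(k-k')\ge k\rho^2+s=b^* .$$
This proves (ii).

In a null market, $x-\mathbf 1_I$ sums to $k\rho-N$ over the at most $k$ coordinates of $J$ on which $S$ loads. It equals $-1$ at the other $k-N$ marks. The Cauchy–Schwarz inequality gives (iii). *Q.E.D.*

**Proof of Theorem 1.** We start with (i). Since $\delta_s=0$, Lemma A1 applies, and we condition on a pilot block with its properties. There is then $f^\circ\in\mathcal N_s$ with $\|f^\circ-y\|\le2\gamma\sqrt r$ and $\|f^\circ-y\|_0\le3\gamma\sqrt r$.

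*Coverage.* Under $H_0$, Lemmas 1 and A1 give $c^\circ\in\mathcal N_k$ with $\|c^\circ-y\|^2\le a\ell+4\gamma^2r$. Hence $D(f^\circ)^2\le a\ell+C\gamma r$. By Lemma A2(ii), Lemma A1(b, d) and (A.1), wpa1
$$Q(y)\le\frac{a\ell+4\gamma^2r}{1-\eta_a}+(1+3\gamma)\Big(1+\frac1{\eta_a}\Big)k\ell+2\gamma r\le(B+k)\ell+C\gamma r .$$
The function $\sqrt Q$ is 1-Lipschitz in $\|\cdot\|_0$, so $Q(f^\circ)$ obeys the last bound with a larger $C$. Since $\omega\ell=\sqrt\gamma\,r$, we have $f^\circ\in\mathcal K_0$ wpa1 when $\gamma$ is small.

Under $H_1$, the test is correct if $\mathcal N_k$ is empty. Otherwise every $c\in\mathcal N_k$ has $\|c-y\|^2\ge b\ell$, and so $D(f^\circ)^2\ge b\ell-C\gamma r$. Lemma A2(i), applied with $c=f^\circ$, gives $\|f^\circ-\bar g\|_0^2\le s\ell+C\gamma r$ wpa1. Thus $f^\circ\in\mathcal K_1$ wpa1.

*Separation.* Consider a convex combination $p=\sum_f\alpha(f)f$, and let $W\equiv\sum_f\alpha(f)\|f-p\|_0^2$. For every $c$,
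$$\sum_f\alpha(f)\|f-c\|_0^2=\|p-c\|_0^2+W. \tag{A.2}$$

Suppose that $\alpha$ is supported on $\mathcal K_1$. Taking $c=\bar g$ gives $W\le(s+\omega)\ell$. Taking each $c\in\mathcal N_k$ then gives
$$D(p)^2\ge(b-s-2\omega)\ell. \tag{A.3}$$

Suppose instead that $\alpha$ is supported on $\mathcal K_0$. If $W\le k\ell$, some $f\in\mathcal K_0$ is within $\sqrt{k\ell}$ of $p$, so $D(p)\le(\sqrt{a+\omega}+\sqrt k)\sqrt\ell$. If $W>k\ell$, average (A.2) over $c\sim\bar\pi^{\eta_a}$ to obtain
$$D(p)^2\le Q(p)=\sum_f\alpha(f)Q(f)-W\le(B+\omega)\ell .$$
In both cases
$$D(p)\le(\sqrt B+\sqrt\omega)\sqrt\ell. \tag{A.4}$$

Now $b-s\ge B+\varepsilon s$ and $B\le Cs$, and $D$ is 1-Lipschitz. For small $\gamma$, (A.3) and (A.4) therefore imply
$$\Gamma\equiv\|p_0-p_1\|_0\ge c_0\sqrt r,$$
where $c_0>0$ depends only on $A$ and $\varepsilon$.

*Decision.* Suppose that $H_i$ holds and $f^\circ\in\mathcal K_i$. If $\mathcal K_{1-i}$ is empty, the decision is correct. Otherwise $p_i$ is a closest point of $\operatorname{conv}\mathcal K_i$ to $p_{1-i}$, so
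$$\|f^\circ-p_{1-i}\|_0^2-\|f^\circ-p_i\|_0^2\ge\Gamma^2 .$$
Replacing $f^\circ$ by $y$ changes the left side by at most $6\gamma\sqrt r\,\Gamma\le\Gamma^2/2$. Lemmas A1(b) and A3 now give
$$\hat V(p_{1-i})-\hat V(p_i)\ge c_0^2r/2-o_p(r).$$
The decision is thus correct wpa1, which proves (i).

For (ii), use the markets of Section 3 with $\nu=\varepsilon/3$ and $\tau=o(1/T)$. By Lemma 2, the null markets belong to $H_0$ and the alternative markets to $H_1$. Within each family, draw the marks independently and uniformly. Returns are the same function of $(F,G)$ in all these markets, so we may let the test observe $(F_t,G_t)_{t\le T}$.

The law of $\mathbf F\equiv(F_t)_{t\le T}$ does not depend on the market. Given $\mathbf F$, a sufficient statistic for $\theta$ is
$$Y\equiv\sum_tF_tG_t/|\mathbf F|\sim N(|\mathbf F|\theta,I). \tag{A.5}$$
Setting the third block of $\theta$ to zero changes the law of the data by $O(\tau\sqrt T)=o(1)$ in total variation. After this change the sections are conditionally independent. Each marked section contains one uniformly placed spike of height $\zeta=\lambda h|\mathbf F|$.

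We have $|\mathbf F|^2/T\to_p1$, $\lambda\to1$ and $\log q/\log(d/k)\to1$. Hence $\zeta^2\le2(1-\nu)\log q$ wpa1. By Lemma A4, each of the two mixtures is within $4sq^{-\nu^3/2}+o(1)$ of the law with $\theta=0$. This tends to zero because $\log s=o(\log d)$. The total variation distance between the mixtures therefore vanishes, which proves (ii). *Q.E.D.*

**Proof of Theorem 2.** For (i), condition on a pilot block as in Lemma A1, and let $L^*$ denote (1.2). Here $r=k\ell\le L^*\le Cr$. Some $c^\circ\in\mathcal N_k$ has $\|c^\circ-y\|^2\le\delta_k+4\gamma^2r$. By Lemmas A1(d) and A2(ii) and by (A.1), there is $\eta\in\mathcal G$ such that wpa1
$$\sum_c\bar\pi^\eta(c)\|c-y\|^2\le L^*+C\gamma r .$$
By Markov's inequality, a draw from $\bar\pi^\eta$ exceeds this mean by at most $\gamma r$ with probability at least $\gamma/C$. The number of draws diverges, so wpa1 at least one draw does so. By Lemma A3, the chosen payoff $\hat c$ then has $\|\hat c-y\|^2\le L^*+C\gamma r$ wpa1. Since $L(\hat S)\le\|\hat c-y\|^2$, part (i) follows.

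For (ii), use the null markets with $s=k+1$, $\nu=\varepsilon/4$, $\tau=o(1/T)$ and uniform marks. Again $q\to\infty$ and $\log q/\log(d/k)\to1$, so the reduction following (A.5) applies. Let $\mathcal T$ be the set of first-block coordinates on which $\check S$ loads, and put $M=q^{\nu^3/4}$.

At most $k/M$ sections contain more than $M$ points of $\mathcal T$. Apply Lemma A4 to each section, treating the other sections as independent randomization. On the event $\zeta^2\le2(1-\nu)\log q$, the number $N$ of marks in $\mathcal T$ satisfies
$$\mathrm E[N\mid\mathbf F]\le k/M+kMq^{-\nu^3/2}=o(k).$$
By Lemma 2(iii), $L(\check S)\ge(1-\varepsilon)(k\rho^2+k)\ell$ wpa1 under the mixture. The same is therefore true along some sequence of null markets. Since $k\rho^2=(\sqrt a+\sqrt k)^2$, part (ii) follows.

For (iii), use (3.1) with $h^2=\ell$, $\tau=o(1/T)$, and a constant $\rho\in(0,2)$ such that $\rho^2>4-\varepsilon$. The first $k$ assets have $x_j=0$ and $v_j=e_j-\mathbf 1/k\in\mathbb R^k$, and $w^\circ$ weights them equally. Every other asset has $x_j=k\rho e_j$ and $v_j=0$. The MSS is $\{1,\dots,k\}$. Any other basket of at most $k$ assets misses one of its members. For large $K$, the argument of Lemma 2 shows that its loss is at least $(4-\varepsilon)k\ell$. It remains to show that $\hat S_{\rm best}\ne\mathrm{MSS}$ wpa1.

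Apply (A.8) below to the single basket MSS and the full sample, for which $\Delta^2=O_p(k/T)$. Since $y=(1,F)^\top$ up to terms of order $\tau$, the sample determinant of the MSS is at least $|\mathbf F|^2/T-O_p(k/T)$.

Next form $k$ disjoint groups of $\lfloor(d-k)/k\rfloor$ other assets, and pick from each the asset $j$ with the largest first-block coordinate $Y_j$ in (A.5). These coordinates are independent standard normal variables, so the chosen ones sum to $(1+o_p(1))k\sqrt{2\log(d/k)}$. The union bound behind (A.7) shows that the sum of the chosen $G_j$ has sample second moment $(1+o_p(1))k$. The equally weighted portfolio of the chosen assets thus has sample second moment
$$|\mathbf F|^2/T-\big(2\rho-\rho^2+o_p(1)\big)k\ell .$$
Pairing this portfolio with the constant payoff $1$ shows that this number bounds the sample determinant of the basket from above. Since $2\rho-\rho^2>0$ and $k/T=o(k\ell)$, this basket beats the MSS wpa1. *Q.E.D.*

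**Proof of Corollary 1.** Lemma 1 and the proofs of the upper bounds apply without change to scalar payoffs.

For the lower bounds, keep $\beta_j$ and $\beta^\circ$ from Section 3 and let $\varphi=r^{1/4}$. Take $G$ normal with mean $(\varphi,\beta^\circ)$ and identity covariance matrix, and let $R_j=(\varphi,\beta_j)^\top G$. The tangency weights are $w^\circ$, and $\mathrm{SR}^2\to0$. Up to a factor $1+o(1)$, the loss (2.3) is
$$\min_{w\text{ supported on }S}\ \varphi^2(1-\mathbf 1^\top w)^2+\Big|\sum_jw_j\beta_j-\beta^\circ\Big|^2 . \tag{A.6}$$
This is at most $\operatorname{dist}(S)^2$. If it is $O(r)$, the minimizer has $\mathbf 1^\top w=1+o(1)$. Rescaling $w$ to sum to one, and using $|\beta^\circ|^2=O(r)$, then shows that (A.6) is at least $\operatorname{dist}(S)^2-o(r)$.

Lemma 2(i) therefore persists, and its lower bounds persist up to $o(r)$, which a smaller $\nu$ absorbs. The remaining arguments apply with $T^{-1/2}\sum_tG_t$ in place of (A.5) and $\zeta=h\sqrt T$. *Q.E.D.*

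## A.2 Auxiliary Lemmas

**Lemma A1.** *Suppose that $\delta_m\le Ar$ and $\gamma$ is small. Then wpa1 the pilot block has the following properties.*

*(a) $\Psi^{-1/2}\hat\Psi\Psi^{-1/2}=I+o(1)$, and $\max_{c\in\mathcal N_m}\|c-y\|^2=O(r)$.*

*(b) $\|f-g\|_0^2=\|f-g\|^2+o(r)$ uniformly over $f,g\in\operatorname{conv}(\mathcal N_m\cup\{y\})$.*

*(c) If $|S|\le m$ and $L(S)\le Ar$, the net of $S$ contains some $c$ with $\|c-y_S\|\le2\gamma\sqrt r$.*

*(d) $2n^{-1}\log|\mathcal N_j|\le(1+3\gamma)j\ell$ for $j\in\{k,m\}$.*

**Proof.** We use Theorem 5.39 of Vershynin (2012). For $N$ independent isotropic vectors in $\mathbb R^p$ with bounded sub-Gaussian norm, and $p+x\le N$, it places the sample second-moment matrix within $C\sqrt{(p+x)/N}$ of the identity in operator norm, with probability at least $1-2e^{-x}$.

Apply it to an $L^2$-orthonormal basis of the span of $1$, the components of $y$, and $\{R_j:j\in S\cup S'\}$, where $|S|,|S'|\le m$. There are at most $(ed/k)^{2m}$ such spaces. Taking $x=3m\log(ed/k)$ shows that wpa1
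$$|\hat{\mathrm E}[XX']-\mathrm E[XX']|\le\Delta\big(\mathrm E[X^2]\,\mathrm E[X'^2]\big)^{1/2},\qquad\Delta^2=Cr/\gamma, \tag{A.7}$$
for all $X,X'$ in any one of them.

Multiply every payoff by $\Psi^{-1/2}$, so that $\Psi=I$. This does not change the ranking of determinants. Let $H=\hat{\mathrm E}[yy^\top]=I+O(\Delta)$, and let $f=y+z\in\mathcal A_S$. Apply (A.7) to linear combinations of the components of $y$ and $z$. Using $\mathrm E[zy^\top]=0$ and $2\Delta x\le4\Delta^2+x^2/4$, we obtain for $\Delta\le1/4$
$$H-4\Delta^2I+\tfrac12\mathrm E[zz^\top]\preceq\hat{\mathrm E}[ff^\top]\preceq H+4\Delta^2I+2\mathrm E[zz^\top]. \tag{A.8}$$
For $P\succ0$ and $P'\succeq0$ we have $\det(P+P')\ge(1+\operatorname{tr}P^{-1}P')\det P$. Consequently
$$(1-C\Delta^2)\big(1+\|z\|^2/4\big)\le\frac{\det\hat{\mathrm E}[ff^\top]}{\det H}\le\big(1+C\Delta^2+C\|z\|^2\big)^2 .$$
Comparing $\tilde f$ with $y_S$ for a basket that attains $\delta_m$ gives $\|\tilde f-y\|^2\le Cr/\gamma$. By (A.8), $\hat\Psi=I+o(1)$.

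It follows from (A.7) that the inner products behind $\|\cdot\|_0$ and $\|\cdot\|$ agree, on each of the spaces above, up to $o(1)$ times the product of the norms. This completes (a). In particular, the two inner products of $c-y$ and $c'-y$ differ by $o(r)$, uniformly over $c,c'\in\mathcal N_m$. Bilinearity gives (b).

If $L(S)\le Ar$, then $\|y_S-\tilde f\|_0^2\le Cr/\gamma\le r/\gamma^2$. Maximality of the net gives (c). Finally, there are at most $(ed/k)^j$ baskets of size at most $j$, and by a volume bound each has at most $(1+2/\gamma^2)^{2j}$ net points. Part (d) follows from $d/k\to\infty$ and $n\ge(1-2\gamma)T$. *Q.E.D.*

**Lemma A2.** *Condition on a pilot block with the properties in Lemma A1. Consider a run on $\mathcal N\subseteq\mathcal N_m$, fix $c\in\mathcal N$, and let $\Lambda\equiv2n^{-1}\log|\mathcal N|$.*

*(i) If $(\eta,\kappa)=(1,0)$, then wpa1 $\|\bar g-y\|^2\le\|c-y\|^2+\Lambda+\gamma r$.*

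*(ii) If $\eta\in\mathcal G$ and $\kappa$ is given by (2.2), then wpa1*
$$\sum_{c'}\bar\pi^\eta(c')\|c'-y\|^2\le\frac{\|c-y\|^2}{1-\eta}+\Big(1+\frac1\eta\Big)\Lambda+\gamma r .$$

**Proof.** Write
$$z_t=c-g_t,\qquad\epsilon_t=y-g_t,\qquad W_t=\sum_{c'}\pi_t(c')\|c'-g_t\|^2 .$$
These are determined before period $t$. By Lemma A1(a), $\|z_t\|^2$, $\|\epsilon_t\|^2$ and $W_t$ are $O(r)$. Let $\mathrm E_t$ denote expectation given the past.

Put $X_t=\xi_t(c)-\sum_{c'}\pi_t(c')\xi_t(c')$, so that $|X_t|\le1/2$. The update keeps the weights positive and preserves their sum. Hence
$$\sum_{t\le n}\log(1+X_t)=\log\frac{\pi_{n+1}(c)}{\pi_1(c)}\le\log|\mathcal N|. \tag{A.9}$$

Let $\xi_t^*$ and $X_t^*$ be the versions without clipping. By normality, $\mathrm E_t|\xi_t^*(c')|^4=O(r^2)$ uniformly in $c'$. Since $(\xi_t-\xi_t^*)^2\le16(\xi_t^*)^4$, Jensen's inequality gives
$$\mathrm E_t(X_t-X_t^*)^2=O(r^2),\qquad\mathrm E_t|X_t|^3=O(r^{3/2}).$$
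Likewise $|\xi_t-\xi_t^*|\le64(\xi_t^*)^4$ gives $\mathrm E_t|X_t-X_t^*|=O(r^2)$.

Because $\sum_{c'}\pi_t(c')(c'-g_t)=0$, Lemma A1(b) yields
$$X_t^*=-\eta\,z_t(R_t)^\top\hat\Psi^{-1}g_t(R_t)-\kappa\big(\|z_t\|^2-W_t\big)+o(r).$$
By Lemma 1(i), $\mathrm E_t[z_t^\top\hat\Psi^{-1}y]=0$ exactly. Therefore
$$\mathrm E_tX_t=\eta\langle z_t,\epsilon_t\rangle-\kappa\big(\|z_t\|^2-W_t\big)+o(r).$$
Moreover, $X_t$ differs from $-\eta z_t^\top\Psi^{-1}y$ by $o(\sqrt r)$ in conditional $L^2$ norm. Lemma 1(iii) gives $\mathrm E_tX_t^2\le\eta^2\|z_t\|^2+o(r)$. Since $\log(1+x)\ge x-x^2/2-|x|^3$ for $|x|\le1/2$,
$$\mathrm E_t\log(1+X_t)\ge U_t-o(r),\qquad U_t\equiv\eta\langle z_t,\epsilon_t\rangle-\Big(\kappa+\frac{\eta^2}2\Big)\|z_t\|^2+\kappa W_t .$$
The martingale part of the sum in (A.9) has variance $O(nr)$, so it is $o_p(nr)$. We conclude that
$$n^{-1}\sum_{t\le n}U_t\le\Lambda/2+o_p(r). \tag{A.10}$$

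For $(\eta,\kappa)=(1,0)$, we have $2U_t=\|\epsilon_t\|^2-\|y-c\|^2$. Part (i) follows from (A.10) and convexity of the squared norm.

For $\kappa=\eta/(2(1+\eta))$, we have the identity
$$\|\epsilon_t\|^2+W_t+\frac{\eta}{1-\eta}\|\epsilon_t-\eta z_t\|^2=\frac{\|\epsilon_t-z_t\|^2}{1-\eta}+2\Big(1+\frac1\eta\Big)U_t. \tag{A.11}$$
Indeed, on both sides the coefficients of $W_t$, $\|\epsilon_t\|^2$, $\langle z_t,\epsilon_t\rangle$ and $\|z_t\|^2$ are respectively
$$1,\qquad\frac1{1-\eta},\qquad-\frac{2\eta^2}{1-\eta},\qquad\frac{\eta^3}{1-\eta}.$$
Now $\|\epsilon_t\|^2+W_t=\sum_{c'}\pi_t(c')\|c'-y\|^2$ and $\epsilon_t-z_t=y-c$. Drop the third term on the left of (A.11), average over $t$, and apply (A.10) to obtain (ii). *Q.E.D.*

**Lemma A3.** *Condition on a pilot block with the properties in Lemma A1. Uniformly over any $O(\sqrt{Tr})$ points $f\in\operatorname{conv}\mathcal N_m$ chosen independently of the validation block,*
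$$\hat V(f)-\hat V(y)=\|f-y\|^2+o_p(r).$$

**Proof.** The left side averages independent copies of $(f-y)^\top\hat\Psi^{-1}(f+y)$. By Lemmas 1(i) and A1(a), this variable has mean $\|f-y\|^2+o(r)$. By normality, its variance is $O(r)$. By Chebyshev's inequality, the average deviates from its mean by more than $r(Tr)^{-1/8}$ with probability $O((Tr)^{-3/4})$. A union bound completes the proof. *Q.E.D.*

**Lemma A4.** *Let $0<\nu<1$ and $\zeta^2\le2(1-\nu)\log q$. Let $j^*$ be uniform on $\{1,\dots,q\}$, and let $Y\sim N(\zeta e_{j^*},I_q)$ given $j^*$. The law of $Y$ is within $4q^{-\nu^3/2}$ of $N(0,I_q)$ in total variation. Moreover, every set $\mathcal T$ computed from $Y$ and independent randomization satisfies*
$$\mathrm P\big(j^*\in\mathcal T,\ |\mathcal T|\le M\big)\le Mq^{-\nu^3/2}.$$

**Proof.** Let $\mathrm E_0$ denote expectation under $N(0,I_q)$. Put $X_j=\exp(\zeta Y_j-\zeta^2/2)$ and $p=1+\nu$. Then
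$$q^{1-p}\mathrm E_0X_1^p=q^{-\nu}\exp\big(\nu(1+\nu)\zeta^2/2\big)\le q^{-\nu^3}.$$
The likelihood ratio of the mixture is $q^{-1}\sum_jX_j$. For $1\le p\le2$, von Bahr and Esseen (1965) bound the $p$th absolute moment of a sum of independent centered variables by twice the sum of their $p$th absolute moments. Hence
$$\mathrm E_0\Big|q^{-1}\sum_j(X_j-1)\Big|^p\le8q^{-\nu^3},$$
which gives the first claim. The probability in the second claim equals
$$\mathrm E_0\Big[1\{|\mathcal T|\le M\}\,q^{-1}\sum_{j\in\mathcal T}X_j\Big]\le\frac Mq\big(q\,\mathrm E_0X_1^p\big)^{1/p}\le Mq^{-\nu^3/2}.$$
*Q.E.D.*
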